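# The Price of a Dense Inverse Information Matrix for De-biased Lasso in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of de-biased lasso for generalized linear models (GLMs) assumes a sparse inverse information matrix, and the failure of this assumption has been blamed for poor coverage when $p>n$. We determine what is lost when the assumption is dropped and the estimator is left unchanged. With bounded covariates and $s_0$ non-zero coefficients, the original node-wise procedure is asymptotically normal, without sample splitting, whenever $\min\{\sqrt{s_0},\|\Theta_j\|_1\}\,s_0\log p=o(\sqrt n)$. Here $\Theta_j$ is the relevant row of the inverse information matrix. In logistic regression this condition is also necessary for uniform coverage. An arbitrarily dense matrix therefore lowers the admissible model size from $\sqrt n/\log p$ to $(\sqrt n/\log p)^{2/3}$, and no further. The loss can occur when the covariates have identity covariance. It disappears when their normalized linear combinations have bounded fourth moments, even if $\Theta_j$ is estimated inconsistently.

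## 1 Introduction

Genetic association studies often regress a binary outcome on more variants than there are subjects, and then require a confidence interval for each effect. The lasso (Tibshirani, 1996) is too biased for this purpose. A standard remedy is de-biased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), which takes one Newton step with an approximate inverse of the Hessian matrix. In GLMs, van de Geer et al. (2014) obtain this inverse from a node-wise lasso weighted by the fitted variances.

Their theory requires a sparse row $\Theta_j$ of the inverse information matrix, together with bounded node-wise projections of the covariates. Janková and van de Geer (2016) weakened boundedness to a fourth moment condition, assuming that the coefficients and $\Theta_j$ are both $s$-sparse with $s^3(\log p\log n)^2=o(n)$. Exact or approximate sparsity of this row is also assumed by Ning and Liu (2017) and Belloni et al. (2016). Xia et al. (2020) objected that the assumption is hard to justify, because the information matrix of a GLM depends on the unknown coefficients. They proposed its failure as the explanation for the under-coverage in their simulations, and advised against the method when $p>n$.

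Existing ways around the assumption change the estimator. Xia et al. (2020, 2023) invert the Hessian matrix exactly, with a theory that needs $p^2/n\to0$. Vazquez and Nan (2023) first select a submodel on part of the sample. Guo et al. (2021) reweight the score so that the fitted variances cancel, at some cost in variance, and Cai, Guo and Ma (2023) take the initial estimator from an independent sample. The last two results assume sub-Gaussian covariates, which may be unbounded, and lose a power of $\log n$ in the sparsity condition; see Cai, Guo and Xia (2023). In linear models no sparse precision matrix is needed (Javanmard and Montanari, 2014; van de Geer, 2019), but there the approximate inverse does not depend on the responses.

This leaves a basic question: how much does a dense inverse information matrix actually cost the original estimator? We show that it multiplies the usual remainder $s_0\log p/\sqrt n$ by at most $\min\{\sqrt{s_0},\|\Theta_j\|_1\}$, that this factor is attained, and that it reduces to a constant under a fourth moment condition on the covariates. The proof does not need $\Theta_j$ to be estimable. It rests on the stability of the node-wise residuals under changes of the weights.

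Section 2 recalls the estimator. Section 3 proves its validity without the sparsity assumption, and Section 4 shows that the resulting condition is sharp. Section 5 discusses the implications and limitations. Proofs are in the Appendix.

## 2 Background

### 2.1 Notation

Throughout, $p\ge n\to\infty$ and $r_n=\sqrt{\log(p)/n}$. The model may change with $n$. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|_0$ counts non-zero entries. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. The standard basis of $\mathbb R^{p+1}$ is $e_0,\dots,e_p$.

We write $\mathbb P_n$ for the sample average, multiply vectors in $\mathbb R^n$ entrywise, and set $\|a\|_n^2=\mathbb P_na^2$. The abbreviation "w.h.p." means with probability tending to one. Positive constants $c,C$ depend only on the function $b$ and the constants in (C1)–(C5) below.

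### 2.2 Generalized linear models

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, where $x=(1,\tilde x^T)^T$ has coordinates $0,\dots,p$. Let $X$ be the design matrix. From now on a single subscript on $x$ denotes a coordinate, unless stated otherwise. The loss is $\rho_\xi=-y\,x^T\xi+b(x^T\xi)$ with $\xi=(\beta_0,\beta^T)^T$, and the weight is $w(\xi)=\ddot b(x^T\xi)$.

At the true value $\xi^0$, the residual $\varepsilon=y-\dot b(x^T\xi^0)$ has conditional mean zero and conditional variance $w=w(\xi^0)$. The information matrix is $\Sigma=\mathbb E[wxx^T]$, and $\Theta_j$ is row $j$ of $\Theta=\Sigma^{-1}$. Let $S$ consist of the intercept and the support of $\beta^0$, and put $s_0=|S|$.

### 2.3 De-biased lasso

The lasso estimator $\hat\xi$ minimizes $\mathbb P_n\rho_\xi+\lambda\|\beta\|_1$. Fix $j\ge1$. For any $\xi$, the node-wise lasso and its residual vector are

$$
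\gamma(\xi)\in\arg\min_\gamma\Big\{\mathbb P_n\big[w(\xi)(x_j-x_{-j}^T\gamma)^2\big]+2\lambda_j\|\gamma\|_1\Big\},\qquad z(\xi)=x_j-x_{-j}^T\gamma(\xi).\tag{1}
$$

The vector $z(\xi)\in\mathbb R^n$ is unique. Define $\nu^2(\xi)=\mathbb P_n[w(\xi)z(\xi)^2]$ and $\tau^2(\xi)=\mathbb P_n[w(\xi)z(\xi)x_j]$. The Karush–Kuhn–Tucker (KKT) conditions give

$$
\big\|\mathbb P_n[w(\xi)z(\xi)x_{-j}]\big\|_\infty\le\lambda_j,\qquad \tau^2(\xi)=\nu^2(\xi)+\lambda_j\|\gamma(\xi)\|_1.\tag{2}
$$

A hat denotes evaluation at $\hat\xi$, and a missing argument denotes evaluation at $\xi^0$. The estimated row $\hat\Theta_j$ is given by $\hat\Theta_jx=(x_j-x_{-j}^T\hat\gamma)/\hat\tau^2$. The estimator of van de Geer et al. (2014), its model-based standard error and the Wald statistic are

$$
\hat b_j=\hat\xi_j+\frac{\mathbb P_n[\hat z\{y-\dot b(x^T\hat\xi)\}]}{\hat\tau^2},\qquad
\hat\sigma_j=\frac{\hat\nu}{\sqrt n\,\hat\tau^2},\qquad T_j=\frac{\hat b_j-\xi_j^0}{\hat\sigma_j}.
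$$

This is the procedure called ORIG-DS by Xia et al. (2020).

## 3 The "dense inverse information" scenario

### 3.1 Reflections on the sparsity assumption

Put $\delta=\hat\xi-\xi^0$. Taylor's formula gives $y-\dot b(x^T\hat\xi)=\varepsilon-\hat w\,x^T\delta+q$, where $q=\frac12\dddot b(a^*)(x^T\delta)^2$ for some $a^*$ between $x^T\hat\xi$ and $x^T\xi^0$. Hence

$$
\hat\nu\,T_j=\sqrt n\,\mathbb P_n[\hat z\varepsilon]+\sqrt n\,\mathbb P_n[\hat zq]-\sqrt n\sum_{a\ne j}\delta_a\,\mathbb P_n[\hat w\hat zx_a].\tag{3}
$$

Up to the factor $-\sqrt n\hat\tau^2$, the last two terms are the bias terms $II_j$ and $III_j$ of Xia et al. (2020). By (2), the last term is at most $\sqrt n\lambda_j\|\delta\|_1$ in absolute value, whatever $\Theta$ is. Three difficulties remain. We must bound $\hat\nu$ from below, control the curvature term $II_j$, and handle the dependence of $\hat z$ on $\varepsilon$ through the fitted weights.

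A sparse $\Theta$ does not by itself prevent bias. Suppose $\tilde x\sim N(0,\Sigma_x)$ and $\beta^0\ne0$. The slope block of $\Theta$ is $\{\mathbb Ew\cdot\mathrm{Cov}_Q(\tilde x)\}^{-1}$, where $Q$ is the covariate law reweighted by $w$. Reweighting changes only the law of $\tilde x^T\beta^0$, whose variance moves from $v$ to some $v_Q$. By the Sherman–Morrison formula, the block equals

$$
\frac1{\mathbb Ew}\Big\{\Sigma_x^{-1}+\Big(\frac1{v_Q}-\frac1v\Big)\beta^0\beta^{0T}\Big\}.
$$

Sur and Candès (2019) give this calculation for isotropic covariates. In Poisson regression $v_Q=v$, so the block is proportional to $\Sigma_x^{-1}$. For the autoregressive covariates simulated by Xia et al. (2020), before truncation at $\pm6$, each row of the block has at most $s_0+3$ non-zero entries. The bias observed there thus calls for another explanation, and Section 4 offers one.

### 3.2 Theoretical results

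We use the following conditions.

- **(C1)** $\|x\|_\infty\le K$ almost surely.
- **(C2)** The eigenvalues of $\Sigma$ lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$.
- **(C3)** The function $b$ is fixed and three times continuously differentiable on $\mathbb R$, with $\ddot b>0$. Moreover, $\mathbb E[e^{t\varepsilon}\mid x]\le e^{K_1^2t^2/2}$ for all real $t$.
- **(C4)** $|x^T\xi^0|\le K_2$ almost surely.
- **(C5)** The tuning parameters $\lambda,\lambda_j$ are non-random and lie in $[A_0r_n,A_1r_n]$. Here $A_0$ is a sufficiently large constant determined by (C1)–(C4), and $A_1\ge A_0$ is any constant.

Conditions (C1)–(C4) are essentially those of Xia et al. (2020), and (C3) holds for logistic regression. Condition (C5) is the usual choice of tuning parameters. None of them restricts the support or the $\ell_1$ norm of $\Theta_j$. We measure the tails of the covariates by

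$$
\mu=\sup_{\|u\|_2=1}\{\mathbb E(x^Tu)^4\}^{1/2}\ge1,
$$

which may diverge.

**Theorem 1.** *Assume (C1)–(C5) and $s_0\log p\le\sqrt n$, and let*

$$
\kappa_j=\min\big\{\sqrt{s_0},\ \|\Theta_j\|_1,\ \mu\log(2\mu)\big\}.
$$

*Then $n\hat\sigma_j^2\le\Theta_{jj}+o_{\mathbb P}(1)$, and*

$$
T_j=Z_n+O_{\mathbb P}\Big(\kappa_j\,\frac{s_0\log p}{\sqrt n}\Big),\qquad Z_n\overset d\to N(0,1).
$$

The interval $\hat b_j\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_j$ therefore has asymptotic coverage $1-\alpha$ whenever $\kappa_js_0\log p=o(\sqrt n)$.

**Remark 1.** If $\mu=O(1)$, the familiar condition $s_0\log p=o(\sqrt n)$ suffices, with no sparsity of $\Theta$. This covers covariates whose $\psi_2$-norm, the quantity $L_p$ of Xia et al. (2020), is bounded. Without any moment condition, $s_0^3(\log p)^2=o(n)$ suffices. Under (C1)–(C5), this removes the row sparsity, the fourth moment condition and the factor $(\log n)^2$ from Theorem 2.1 of Janková and van de Geer (2016).

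**Remark 2.** The proof gives the expansion with $1+H$ in place of $\kappa_j$, where $H$ is defined in Lemma 5. Suppose, as in van de Geer et al. (2014), that $\Theta_jx$ is bounded and $\|\Theta_j\|_0r_n\to0$. Lemma 3(c) then gives $H\le C+C(s_0\|\Theta_j\|_0)^{1/2}r_n\le C$ w.h.p., so that case is recovered too.

**Remark 3.** In a linear model $q=0$ and $\hat z=z$, and the proof gives the expansion with $\kappa_j$ replaced by 1. The extra factor is specific to non-linear links.

## 4 The "many weak signals" scenario

### 4.1 Two logistic models

Let $k\to\infty$ with $kr_n\to0$. Both models have a block $\mathcal B$ of $k$ covariates, each with coefficient $\lambda$. We write $V=k^{-1/2}\sum_{a\in\mathcal B}x_a$. Coefficients that are not specified are zero.

**Model I.** Let $1\le m\le k$, and let $\mathcal A,\mathcal B\subset\{3,\dots,p\}$ be disjoint with $|\mathcal A|=m$. Take independent uniform signs $x_1,x_2,\zeta,\omega_3,\dots,\omega_p$. Independently, let $R=\sqrt m$ with probability $1/(2m)$, and $R=\{m/(2m-1)\}^{1/2}$ otherwise. Then

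$$
\mathbb ER\asymp1,\qquad \mathbb ER^2=1,\qquad \mathbb ER^3\asymp\sqrt m,\qquad \mathbb ER^4\asymp m.
$$

Set $U=Rx_1x_2$ and $V=R\zeta(1+x_2)/\sqrt2$. With bars denoting block averages, define

$$
x_a=\frac U{\sqrt m}+\omega_a-\bar\omega_{\mathcal A}\quad(a\in\mathcal A),\qquad
x_a=\frac V{\sqrt k}+\omega_a-\bar\omega_{\mathcal B}\quad(a\in\mathcal B),
$$

and let $x_a=\omega_a$ for the remaining $a\ge3$. The variables $1,x_1,x_2,U,V$ are orthonormal, so $\mathbb E[xx^T]=I$. Also $\|x\|_\infty\le4$. We take $\beta_0^0=\beta_1^0=1$ and study the null coefficient $j=2$.

The correlation between $x_2$ and $U$ has opposite signs at the two levels of $x_1$. It cancels in the covariance matrix. It survives in the information matrix, because the two levels have different weights.

**Model II.** All $p$ covariates are independent uniform signs, and $\mathcal B\subset\{2,\dots,p\}$. The intercept is zero, $\beta_1^0$ is any fixed number, and $j=1$.

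### 4.2 Theoretical results

**Theorem 2.** *Both models satisfy (C1)–(C4) for large $n$. Under (C5), the following hold with $Z_n\overset d\to N(0,1)$.*

*(i) In Model I, $s_0=k+2$ and $\|\Theta_2\|_1\asymp\mu\asymp\sqrt m$. For a non-random $B_n>0$,*

$$
T_2=Z_n-B_n\{1+o_{\mathbb P}(1)\},\qquad B_n\asymp\sqrt m\,\frac{s_0\log p}{\sqrt n}.
$$

*(ii) In Model II, $n\hat\sigma_1^2\to1/\ddot b(\beta_1^0)$ in probability, and*

$$
\hat b_1-\beta_1^0=\hat\sigma_1Z_n-\tfrac12k\lambda^2\big\{\tanh(\beta_1^0/2)+o_{\mathbb P}(1)\big\}.
$$

Together, the two theorems determine the range of validity. Let $\mathcal P(s,M)$ be the class of logistic models with $s_0\le s$ and $\|\Theta_j\|_1\le M$ that satisfy (C1)–(C4) with $K=4$, $K_1=1$, $K_2=3$, $c_{\min}=0.04$ and $c_{\max}=1/4$. Any less restrictive fixed constants would serve equally well.

**Corollary 1.** *Assume (C5), $\log p=o(\sqrt n)$, $s\to\infty$ and $M_0\le M\le\infty$, where $M_0$ is an absolute constant. The infimum over $\mathcal P(s,M)$ of the coverage probability of $\hat b_j\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_j$ tends to $1-\alpha$ if and only if*

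$$
\min\{\sqrt s,M\}\,\frac{s\log p}{\sqrt n}\to0.
$$

**Remark 4.** Take $m=k$ in Model I. The type I error of the Wald test tends to one once $s_0^{3/2}\log p/\sqrt n\to\infty$, although the precision matrix of the covariates is the identity. The concern raised by Xia et al. (2020) is therefore justified in the worst case. The proof shows that the damage comes from $II_j$, while $III_j$ is of smaller order.

**Remark 5.** In Model II the bias points toward zero, is nearly linear in moderate $\beta_1^0$, and grows with the number of other signals. These features resemble Figure 1 of Xia et al. (2020), and here they arise with independent covariates. The comparison is only qualitative, since their simulations use strong signals and cross-validation.

**Remark 6.** Theorem 1 covers cases where $\hat\Theta_j$ is inconsistent. Modify Model I by taking $R\equiv1$, $m=p-2$ and $\mathcal B=\emptyset$. Then $s_0=2$, $\mu=O(1)$, and

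$$
\Theta_2x=\frac{x_2-gU}{(1-g^2)\mathbb Ew},\qquad g=\frac{\ddot b(2)-\ddot b(0)}{\ddot b(2)+\ddot b(0)}.
$$

This row has $p-1$ non-zero entries and $\ell_1$ norm of order $\sqrt p$. Since $\mathbb E[wx_2x_a]=O(p^{-1/2})$ for $a\ne2$, Hoeffding's inequality gives $z=x_2$ w.h.p. By Lemma 2, if $r_n\to0$ then both $\hat\Theta_{22}$ and $n\hat\sigma_2^2$ converge to $(1-g^2)\Theta_{22}$. When $\log p=o(\sqrt n)$, the interval is thus valid and strictly shorter than one based on $\Theta_{22}$. A variance reduction of this kind was found for linear models by van de Geer (2019).

## 5 Discussion

Sparsity of the inverse information matrix is not needed for the original de-biased lasso. For covariates with bounded fourth moments, the usual restriction on the model size suffices. For general bounded covariates, a dense row can make the node-wise residual large on a small group of subjects. If the lasso error concentrates on the same group, the curvature of the link produces a larger bias. Corollary 1 gives the exact worst-case size of this effect.

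The necessity statement concerns this estimator and is not a minimax bound. Our results do not cover cross-validated tuning parameters, and (C3) excludes Poisson responses. Theorem 2 shows that the dependence on $\mu$ in Theorem 1 is sharp up to the factor $\log(2\mu)$. We do not know whether that factor is needed.

## Appendix: Lemmas and Proofs

We first prove six lemmas. All assume (C1)–(C5), $s_0r_n\to0$ and $n$ large. The condition $s_0r_n\to0$ follows from $s_0\log p\le\sqrt n$.

Let $\mathcal N=\{\xi:\|\xi-\xi^0\|_1\le1\}$. The linear predictor is bounded on $\mathcal N$, so for $\xi,\xi'\in\mathcal N$,

$$
c\le w(\xi)\le C,\qquad |w(\xi)-w(\xi')|\le C|x^T(\xi-\xi')|.
$$

In particular, the eigenvalues of $\mathbb E[xx^T]$ lie in $[c,C]$. Sub-Gaussian tail bounds and a union bound show that, for large $A_0$, w.h.p.

$$
\|\mathbb P_n[\varepsilon x]\|_\infty\le\lambda/2,\qquad\|\mathbb P_n[xx^T]-\mathbb E[xx^T]\|_\infty\le Cr_n.\tag{4}
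$$

On this event, for all $v$,

$$
c\|v\|_2^2-Cr_n\|v\|_1^2\le\|x^Tv\|_n^2\le C\|v\|_2^2+Cr_n\|v\|_1^2.\tag{5}
$$

The first lemma is standard (Bickel et al., 2009; Bühlmann and van de Geer, 2011).

**Lemma 1.** *For some constant $C_1$, w.h.p. the lasso solution exists and lies in*

$$
\Xi=\{\xi:\|\xi\|_0\le C_1s_0,\ \|\xi-\xi^0\|_2\le C_1\sqrt{s_0}\,r_n\}.
$$

*Every $\xi\in\Xi$ satisfies $\|\xi-\xi^0\|_1\le Cs_0r_n$, so $\Xi\subset\mathcal N$.*

**Proof.** Work on the event (4). Suppose $\|v\|_1\le1$ and the lasso objective at $\xi^0+v$ is no larger than at $\xi^0$. Then

$$
c\|x^Tv\|_n^2\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1.
$$

Hence $\|v\|_1\le4\sqrt{s_0}\|v\|_2$. By (5), $\|v\|_2+\|x^Tv\|_n\le C\sqrt{s_0}\lambda$ and $\|v\|_1\le Cs_0\lambda<1$. By convexity, a minimizer exists and these bounds hold for $v=\delta$.

Let $f=\dot b(x^T\hat\xi)-\dot b(x^T\xi^0)$, so that $\|f\|_n\le C\sqrt{s_0}\lambda$. If $a\ge1$ and $\hat\xi_a\ne0$, the KKT conditions give $|\mathbb P_n[x_af]|\ge\lambda/2$. Take any $d\le1/r_n$ such indices, and let $v$ carry the corresponding signs. By (5),

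$$
d\lambda/2\le\mathbb P_n[(x^Tv)f]\le C\sqrt{ds_0}\,\lambda.
$$

Thus $d\le Cs_0<\lfloor1/r_n\rfloor$, so there are at most $Cs_0$ such indices in total. ∎

The next lemma is deterministic.

**Lemma 2.** *For $\xi,\xi'\in\mathcal N$, we have $\|z(\xi)\|_n\le C$, $\|\gamma(\xi)\|_1+\|z(\xi)\|_\infty\le C/r_n$, and*

$$
\|z(\xi)-z(\xi')\|_n+|\nu(\xi)-\nu(\xi')|+|\tau^2(\xi)-\tau^2(\xi')|\le C\big\|z(\xi')\,x^T(\xi-\xi')\big\|_n\le C\|\xi-\xi'\|_1.
$$

**Proof.** Comparing the objective in (1) with its value at $\gamma=0$, and using (C1), gives the first two bounds.

Within this proof, write $w,z,\gamma$ and $w',z',\gamma'$ for the quantities at $\xi$ and $\xi'$. The vectors $\mathbb P_n[wzx_{-j}]$ and $\mathbb P_n[w'z'x_{-j}]$ are subgradients of $\lambda_j\|\cdot\|_1$ at $\gamma$ and $\gamma'$. Subgradients are monotone and $x_{-j}^T(\gamma-\gamma')=z'-z$, so $\mathbb P_n[(wz-w'z')(z'-z)]\ge0$. Equivalently,

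$$
\mathbb P_n[w(z-z')^2]\le\mathbb P_n[(w-w')z'(z'-z)].
$$

The Cauchy–Schwarz inequality gives $\|z-z'\|_n\le C\|(w-w')z'\|_n$, which is the stated bound for $z$. The bounds for $\nu=\|\sqrt w\,z\|_n$ and $\tau^2=\mathbb P_n[wzx_j]$ follow by the triangle inequality. ∎

In the next proof the population row serves only as a certificate. This idea is due to Javanmard and Montanari (2014). We add a truncation, so that second moments suffice.

**Lemma 3.** *(a) W.h.p., $\tau^2\ge\nu^2\ge c$.*

*(b) $\nu/\tau^2\le\Theta_{jj}^{1/2}+o_{\mathbb P}(1)$.*

*(c) Write $z^*=\Theta_jx/\Theta_{jj}=x_j-x_{-j}^T\gamma^*$, and suppose $|\Theta_jx|\le1/r_n$ almost surely. Then $\|\gamma\|_1\le3\|\gamma^*\|_1$ w.h.p. If also $\|\gamma^*\|_0r_n\to0$, then $\|z-z^*\|_n\le C\|\gamma^*\|_0^{1/2}r_n$ w.h.p.*

**Proof.** Let $\psi=\Theta_jx$, so that $\mathbb E[w\psi x]=e_j$ and $\mathbb E[w\psi^2]=\Theta_{jj}$. Put $\tilde\psi=\psi\,1\{|\psi|\le1/r_n\}$. Truncation changes each coordinate of $\mathbb E[w\psi x]$ by at most $K\Theta_{jj}r_n$. Each $w\tilde\psi x_a$ has bounded variance and is bounded by $C/r_n$. Bernstein's inequality therefore gives, w.h.p.,

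$$
\phi:=\|\mathbb P_n[w\tilde\psi x]-e_j\|_\infty\le C_0r_n\le\lambda_j\Theta_{jj}/2.\tag{6}
$$

Here $C_0$ depends only on (C1)–(C4), and we take $A_0\ge2C_0c_{\max}$. The variance of $\mathbb P_n[w\tilde\psi^2]$ is at most $C/(nr_n^2)\to0$, so $\mathbb P_n[w\tilde\psi^2]\le\Theta_{jj}+o_{\mathbb P}(1)$.

Write $z=x^Tu$ with $u_j=1$ and $u_{-j}=-\gamma$, and let $t=\Theta_{jj}^{1/2}\nu$. By (6), the Cauchy–Schwarz inequality and (2),

$$
1=e_j^Tu\le\mathbb P_n[w\tilde\psi z]+\phi(1+\|\gamma\|_1)\le t+\Theta_{jj}(\tau^2-\nu^2)+o_{\mathbb P}(1).
$$

Thus

$$
\Theta_{jj}\tau^2\ge1-t+t^2-o_{\mathbb P}(1)\ge\max\{3/4,t\}-o_{\mathbb P}(1).
$$

Since $\tau^2=\mathbb P_n[wzx_j]\le C\nu$, this proves (a) and (b).

In (c) we have $\tilde\psi=\psi$, so (6) gives $\|\mathbb P_n[wz^*x_{-j}]\|_\infty\le\lambda_j/2$. Comparing the objective at $\gamma$ and at $\gamma^*$ yields

$$
c\|z-z^*\|_n^2\le\lambda_j\|\gamma-\gamma^*\|_1+2\lambda_j(\|\gamma^*\|_1-\|\gamma\|_1).
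$$

The first claim follows from the triangle inequality. For the second, let $v=\gamma-\gamma^*$ and let $J$ be the support of $\gamma^*$. The right side is at most $3\lambda_j\|v_J\|_1-\lambda_j\|v_{J^c}\|_1$. Hence $\|v\|_1\le4|J|^{1/2}\|v\|_2$, and (5) completes the proof. ∎

The next proof uses Maurey's sampling method, as in Rudelson and Vershynin (2008).

**Lemma 4.** *With probability at least $1-n^{-2}$, for all $u\in\mathbb R^{p+1}$,*

$$
\mathbb P_n(x^Tu)^4\le C\big\{\mu^2\|u\|_2^4+r_n^2\log(n)\|u\|_1^4\big\},\tag{7}
$$

$$
\|u\|_2\le C\big\{\|x^Tu\|_n+r_n\log(2\mu)\|u\|_1\big\}.\tag{8}
$$

**Proof.** Let $P$ be the law of $x$, and let $(Q,Q')$ be either $(P,\mathbb P_n)$ or $(\mathbb P_n,P)$. We first show that, with the stated probability, for all $u$, all $t>0$ and all $0<\theta\le1/2$,

$$
Q(|x^Tu|>5t)\le2Q'(|x^Tu|>t)+6\theta+Cr_n^2\|u\|_1^2\,t^{-2}\log(1/\theta).\tag{9}
$$

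By homogeneity, assume $\|u\|_1=1$. The claim is trivial unless $r_n<t<K$.

Let $\mathcal V_N$ be the set of averages of $N$ signed basis vectors, so $|\mathcal V_N|\le(2p+2)^N$. Apply Bernstein's inequality with a union bound over all $N\ge1$, all $v\in\mathcal V_N$ and the $O(\log n)$ powers of two $t'\in[r_n,4K]$. With probability at least $1-n^{-2}$, all of them satisfy

$$
Q(|x^Tv|>t')\le2Q'(|x^Tv|>t')+CNr_n^2.
$$

Take $N=\lceil2K^2t^{-2}\log(2/\theta)\rceil$. Let $v$ be the average of $N$ independent draws, each equal to $\mathrm{sign}(u_a)e_a$ with probability $|u_a|$. For every fixed $x$, Hoeffding's inequality bounds the probability of $|x^T(v-u)|>t$ by $\theta$. Hence some $v\in\mathcal V_N$ satisfies $(P+\mathbb P_n)(|x^T(v-u)|>t)\le2\theta$. Using this $v$ and the power of two $t'\in[2t,4t)$ proves (9).

For (7), take $Q=\mathbb P_n$ and $\theta=1/n$. Multiply (9) by $t^3$ and integrate over $0<t<K\|u\|_1$.

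For (8), let $\|u\|_2=1$. Then

$$
c\le\mathbb E(x^Tu)^2=50\int_0^\infty t\,P(|x^Tu|>5t)\,dt.
$$

The range $t<t_0$ contributes at most $25t_0^2$. By Markov's inequality, the range $t>t_1$ contributes at most $\mu^2/t_1^2$. Choose $t_0\asymp1$ and $t_1\asymp\mu$ so that these contributions total at most $c/2$. Integrating (9) over $[t_0,t_1]$ with $Q=P$ gives

$$
c/2\le C\|x^Tu\|_n^2+C\theta\mu^2+Cr_n^2\|u\|_1^2\log(1/\theta)\log(2\mu).
$$

Taking $\theta$ to be a small constant multiple of $\mu^{-2}$ proves (8). ∎

**Lemma 5.** *Let $H=\sup\{\|z\,x^Tv\|_n:\|v\|_2=1,\ \|v\|_0\le(C_1+1)s_0\}$. If $s_0\log p\le\sqrt n$, then $H=O_{\mathbb P}(\kappa_j)$.*

**Proof.** We prove the three bounds in turn. First, every admissible $v$ has $|x^Tv|\le C\sqrt{s_0}$, so $H\le C\sqrt{s_0}$ by Lemma 2.

For the second bound, we may assume $\|\Theta_j\|_1\le\sqrt{s_0}$. Then $|\Theta_jx|\le1/r_n$, and Lemma 3(c) gives $\|z\|_\infty\le C\|\Theta_j\|_1$. By (5), $H\le C\|\Theta_j\|_1$ w.h.p.

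For the third bound, delete the first observation's summand from (1) at $\xi^0$. Let $\gamma'$ be the minimum-norm minimizer of the remaining objective, and define $u'$ by $u'_j=1$ and $u'_{-j}=-\gamma'$. Then $u'$ is independent of the first row $X_1$ of $X$. The full objective is minimized at $\gamma$ and the reduced objective at $\gamma'$. Adding these two optimality inequalities shows that the first residual satisfies

$$
|z_1|\le|X_1u'|.
$$

Comparison with $\gamma=0$ gives $\|u'\|_1\le C/r_n$ and $\|x^Tu'\|_n^2\le C+(X_1u')^2/n\le C$. By (8), $\|u'\|_2\le C\log(2\mu)$ outside an event of probability $n^{-2}$. On that event we still have $\|u'\|_2^4\le Cn^2$. By exchangeability and independence,

$$
\mathbb E\,\mathbb P_nz^4=\mathbb Ez_1^4\le\mu^2\,\mathbb E\|u'\|_2^4\le C\mu^2\log^4(2\mu).
$$

Since $s_0^2r_n^2\log n\le1$, inequality (7) gives $\mathbb P_n(x^Tv)^4\le C\mu^2$ for all admissible $v$. The Cauchy–Schwarz inequality now yields $H^4=O_{\mathbb P}\{\mu^4\log^4(2\mu)\}$. ∎

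Covering a set of sparse parameters is a familiar substitute for sample splitting (Belloni et al., 2016; Janková and van de Geer, 2016). Here we condition on $X$ and cover only $\xi$, so the complexity of $\gamma(\xi)$ never enters.

**Lemma 6.** *Let $\Xi'\subset\mathcal N$ be a non-random set of vectors with at most $d$ non-zero entries, and let $\xi'\in\mathcal N$ be non-random. Put $D_n=\sup_{\xi\in\Xi'}\|z(\xi)-z(\xi')\|_n$. Then*

$$
\mathbb E\Big[\sup_{\xi\in\Xi'}\sqrt n\,\big|\mathbb P_n[\{z(\xi)-z(\xi')\}\varepsilon]\big|\ \Big|\ X\Big]\le C\big(D_n\sqrt{d\log p}+n^{-1/2}\big).
$$

**Proof.** The set $\Xi'$ contains an $\ell_1$-net of mesh $1/n$ with at most $\{(p+1)(1+4n)\}^d$ points. Given $X$, each $z(\xi)$ is non-random. The sum at each net point is therefore sub-Gaussian with scale $K_1D_n$, and the expected maximum over the net is at most $CD_n\sqrt{d\log p}$. By Lemma 2, moving to the nearest net point changes the sum by at most $Cn^{-1/2}\|\varepsilon\|_n$. ∎

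**Proof of Theorem 1.** Work on the events of (4), Lemma 1 and Lemma 3(a). By Lemma 2,

$$
\sup_{\xi\in\Xi}\big\{\|z(\xi)-z\|_n+|\nu(\xi)-\nu|\big\}\le CH\sqrt{s_0}\,r_n.\tag{10}
$$

We bound the three terms of (3). For the first, Lemma 6 gives

$$
\sqrt n\,\mathbb P_n[\hat z\varepsilon]=\sqrt n\,\mathbb P_n[z\varepsilon]+O_{\mathbb P}\{(1+H)s_0\log(p)/\sqrt n\}.
$$

For the second, $\|X\delta\|_\infty\le Cs_0r_n\le1$, so (10) implies $\|\hat z\,x^T\delta\|_n\le CH\sqrt{s_0}\,r_n$. Hence

$$
\sqrt n\,|\mathbb P_n[\hat zq]|\le C\sqrt n\,\|\hat z\,x^T\delta\|_n\|x^T\delta\|_n\le CHs_0\log(p)/\sqrt n.
$$

The third term is at most $\sqrt n\lambda_j\|\delta\|_1\le Cs_0\log(p)/\sqrt n$ in absolute value.

Define $Z_n=\sqrt n\,\mathbb P_n[z\varepsilon]/\nu$. Given $X$, this is a sum of independent centered variables with total variance one. By Lemmas 2 and 3(a), their third absolute moments sum to at most $C\|z\|_\infty/\sqrt n\le C/\sqrt{\log p}$. The Berry–Esseen theorem gives $Z_n\overset d\to N(0,1)$.

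Lemma 2 also gives $|\hat\nu-\nu|+|\hat\tau^2-\tau^2|\le Cs_0r_n\to0$. Thus $\hat\nu\ge c$, and Lemma 3(b) proves the bound on $n\hat\sigma_j^2$. By (10), replacing $\hat\nu$ by $\nu$ in the leading term costs $O_{\mathbb P}(H\sqrt{s_0}\,r_n)$, which is within the bounds above. Since $\kappa_j\ge c$, Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** Set $m=1$ in Model II. Let $\bar\xi$ be $\xi^0$ with the coordinates in $\mathcal B$ set to zero, and put

$$
h=\lambda\sqrt k,\qquad\eta=x^T\bar\xi,\qquad\bar w=\ddot b(\eta).
$$

Then $\eta$ depends only on $x_1$, and $x^T\xi^0=\eta+hV$ with $|hV|\le4k\lambda\to0$. Since $\mathbb E[xx^T]=I$, conditions (C1)–(C4) hold at both $\xi^0$ and $\bar\xi$. In both models, $\mathbb EV^2=1$, $\mathbb EV^4\le3m$, and $V$ is symmetric given the covariates outside $\mathcal B$.

*Step 1: population quantities.* Let $z^*$ be the population node-wise residual under the weight $\bar w$, and let $\nu_*^2=\mathbb E[\bar wz^{*2}]$. In Model II, $\bar w$ is constant, so $z^*=x_1$ and $\nu_*^2=\ddot b(\beta_1^0)$. In Model I,

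$$
z^*=x_2-gU,\qquad g=\mathbb ER\cdot\frac{\ddot b(2)-\ddot b(0)}{\ddot b(2)+\ddot b(0)}<0,\qquad\nu_*^2=(1-g^2)\mathbb E\bar w.
$$

To check this, note that $\bar wz^*$ is orthogonal to $1$ and $x_1$ because it is odd in $x_2$. It is orthogonal to $V$ and the $\omega_a$ because $\zeta$ and the $\omega_a$ are centered and independent of it. It is orthogonal to $U$ by the choice of $g$. In both models, $|z^*|\le2\sqrt m$, $\|\gamma^*\|_0\le m$ and $\nu_*\asymp1$.

In Model I, let $\bar\Theta$ be the inverse information matrix at $\bar\xi$. Then $\|\bar\Theta_2\|_1=(1+|g|\sqrt m)/\nu_*^2\asymp\sqrt m$. Consider the span of $e_0,e_1,e_2$ and the indicator vectors of $\mathcal A$ and $\mathcal B$. The component of $x$ orthogonal to this span is centered and independent of $(x_1,x_2,U,V)$. Both information matrices therefore leave the span invariant, so $\Theta_2-\bar\Theta_2$ has at most $5k$ non-zero entries. Since $|w-\bar w|\le Ch\sqrt m$,

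$$
\|\Theta_2-\bar\Theta_2\|_1\le C\sqrt k\,\|\Theta-\bar\Theta\|\le C\sqrt k\,h\sqrt m=o(\sqrt m).
$$

For a unit vector $u$, the variable $x^Tu$ is a combination of $1,x_1,x_2,U,V$ with coefficients bounded by one, plus a Rademacher sum of variance at most one. As $\mathbb EU^4\asymp m$, we obtain $\mu^2\asymp m$.

*Step 2: the lasso.* Let $f=\dot b(\eta+hV)-\dot b(\eta)$. By the symmetry of $V$, we have $\mathbb E[x_af]=O(h^2)=o(\lambda)$ uniformly over $a\notin\mathcal B$. For $a\in\mathcal B$, exchangeability and $\ddot b\le1/4$ give

$$
0\le\mathbb E[x_af]=\mathbb E[Vf]/\sqrt k\le\lambda/4.
$$

Since $f\to0$ uniformly, Hoeffding's inequality gives $\|\mathbb P_n[xf]-\mathbb E[xf]\|_\infty=o_{\mathbb P}(\lambda)$.

Let $\check\xi$ minimize the lasso objective among vectors supported on $\{0,1\}$. It exists w.h.p., because both outcomes occur. By its KKT conditions, the fitted probability at each level of $x_1$ is within $C\lambda$ of the mean response at that level. This mean is $\dot b(\eta)+O(h^2)+O_{\mathbb P}(n^{-1/2})$. Thus $\|\check\xi-\bar\xi\|_1\le Cr_n$ w.h.p.

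The difference $\dot b(\eta)-\dot b(x^T\check\xi)$ is an affine function of $x_1$ with coefficients $o_{\mathbb P}(1)$. By (4), its empirical inner product with $x_a$ is $o_{\mathbb P}(\lambda)$ uniformly over $a\ge2$. Consequently,

$$
\max_{a\ge2}\big|\mathbb P_n[x_a\{y-\dot b(x^T\check\xi)\}]\big|\le\lambda/2+\lambda/4+o_{\mathbb P}(\lambda)<\lambda
$$

w.h.p., so $\check\xi$ is a lasso solution. All solutions have the same fitted values, and the strict inequality then forces $\hat\xi=\check\xi$. In particular, $x^T\delta=-hV+O_{\mathbb P}(r_n)$ uniformly over the sample, where $r_n=o(h)$.

*Step 3: the terms of (3).* Let $\bar z=z(\bar\xi)$. Lemma 3 involves only the design and the weights, so it applies at $\bar\xi$. Together with Lemma 2, it gives

$$
\|\hat z-\bar z\|_n=O_{\mathbb P}(r_n),\qquad\|\hat z-z^*\|_n+\|\hat w\hat z-\bar wz^*\|_n=O_{\mathbb P}(\sqrt m\,r_n)=o_{\mathbb P}(1).\tag{11}
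$$

Since $m/n\to0$, Chebyshev's inequality shows that $\hat\nu^2$ and $\hat\tau^2$ both equal $\nu_*^2+o_{\mathbb P}(1)$.

For the first term, apply Lemma 6 with $d=2$ to the vectors supported on $\{0,1\}$ within distance $Cr_n$ of $\bar\xi$. This gives

$$
\sqrt n\,\mathbb P_n[(\hat z-\bar z)\varepsilon]=O_{\mathbb P}(\sqrt n\,r_n^2)=o_{\mathbb P}(\sqrt n\,h^2).
$$

Put $Z_n=\sqrt n\,\mathbb P_n[\bar z\varepsilon]/\hat\nu$. As $w/\bar w\to1$ uniformly, the Berry–Esseen argument in the proof of Theorem 1 gives $Z_n\overset d\to N(0,1)$.

In the sum defining the third term, the coordinates in $\{0,1\}\setminus\{j\}$ contribute $O_{\mathbb P}(r_n^2)$ by (2). Those in $\mathcal B$ contribute $-h\,\mathbb P_n[\hat w\hat zV]$. The variable $\bar wz^*V$ has mean zero and variance at most $Cm$, so (11) bounds this contribution by $O_{\mathbb P}(h\sqrt m\,r_n)$. The whole sum is thus $o_{\mathbb P}(h^2\sqrt m)$.

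For the second term, Step 2 and $\|V^2\|_n=O_{\mathbb P}(\sqrt m)$ give

$$
\big\|q-\tfrac12h^2\,\dddot b(\eta)V^2\big\|_n=o_{\mathbb P}(h^2\sqrt m).
$$

The average $\mathbb P_n[\dddot b(\eta)z^*V^2]$ has variance at most $Cm^2/n\to0$. Using (11) again and collecting the three terms,

$$
\hat\nu\,T_j=\hat\nu Z_n+\tfrac12\sqrt n\,h^2\{D+o_{\mathbb P}(\sqrt m)\},\qquad D=\mathbb E[\dddot b(\eta)z^*V^2].\tag{12}
$$

*Step 4: evaluation of $D$.* For the logistic link, $\dddot b(t)=-\ddot b(t)\tanh(t/2)$. In Model I, $V^2=R^2(1+x_2)$ and $\eta\in\{0,2\}$, so

$$
D=\mathbb E\dddot b(\eta)-g\,\mathbb ER^3\,\mathbb E[\dddot b(\eta)x_1]=\tfrac12\dddot b(2)\big(1+|g|\,\mathbb ER^3\big).
$$

Thus $D<0$ and $|D|\asymp\sqrt m$. Part (i) follows from (12) with $B_n=\sqrt n\,k\lambda^2|D|/(2\nu_*)$.

In Model II, $D=\dddot b(\beta_1^0)$. Dividing (12) by $\sqrt n\,\hat\tau^2$ gives part (ii). ∎

**Proof of Corollary 1.** Choose $M_0\ge1$ so that $\|\Theta_2\|_1\le M_0\sqrt m$ in Model I for large $n$. Sufficiency follows by applying Theorem 1 to an arbitrary sequence of models in $\mathcal P(s,M)$.

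For necessity, relabel the covariates so that $j=2$. Pass to a subsequence on which $\min\{\sqrt s,M\}s\log(p)/\sqrt n$ is bounded away from zero. Use Model I with

$$
k=\min\{s-2,\lfloor\sqrt n/\log p\rfloor\},\qquad m=\min\{k,\lfloor(M/M_0)^2\rfloor\}.
$$

Then $k\to\infty$ and $kr_n\to0$. The model belongs to $\mathcal P(s,M)$ for large $n$, because $\ddot b(3)>0.04$. For either value of the minimum defining $k$, the shift $B_n$ is bounded away from zero. Along a further subsequence, $B_n\to B\in(0,\infty]$. The coverage probability then tends to $\Pr\{|N(0,1)-B|\le\Phi^{-1}(1-\alpha/2)\}$, which is less than $1-\alpha$. ∎
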